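# A Short Proof of Local LP Rounding for Stochastic Steiner Tree and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Ravi, and Sinha (2007) studied the rooted two-stage stochastic Steiner tree problem with finitely many scenarios, each having one inflation factor for all edges. They showed that its monotone flow relaxation can be rounded *locally*: the first stage and every individual scenario cost at most 20 times their fractional cost. We give a short, self-contained proof of this theorem with the factor 10. The algorithm picks representatives greedily and then computes minimum spanning trees. The analysis adds one estimate to the classical moat argument for Kruskal's algorithm, and this estimate replaces the LP-guided primal-dual routine of the original proof. We also recover the other guarantees of that paper with smaller constants: a 20-approximation for stochastic Steiner tree, a 40-approximation for single-cable single-sink network design with monotone routes, and risk bounds for the monotone versions of both problems.

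*Key words:* stochastic optimization; Steiner tree; network design; LP rounding; minimum spanning tree

## 1. Introduction

A network planner can often build cheaply before the customers are known, or at a premium afterwards. Two-stage stochastic optimization with recourse models this choice. Some edges are bought in advance, one of a known list of scenarios then occurs, and the network is completed at that scenario's prices.

The usual objective is the expected cost. However, a solution that is good on average can be very expensive in an unlikely scenario. One therefore wants a rounding procedure that is *local*, meaning that it respects the fractional cost of the first stage and of each scenario separately.

### 1.1. Approximation algorithms

Gupta, Ravi, and Sinha [8] gave such a procedure for Steiner trees, and based their results on network design and risk on it. The difficult part is the second stage. There they run a primal-dual algorithm whose moats are stopped by three different rules, one of which consults the fractional flows. Each kind of stopped moat receives its own connecting path and its own cost bound.

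We show that a minimum spanning tree suffices for the second stage, and that a single inequality bounds its cost.

## 2. Overview

### 2.1. Problem definitions

The input is a connected undirected graph $G=(V,E)$ with costs $c\ge 0$, a root $r$, and $m$ explicitly listed scenarios. Scenario $k$ has terminals $S_k\subseteq V\setminus\{r\}$, a probability $p_k$, and an inflation factor $\sigma_k$. A vertex lying in several sets $S_k$ counts as a separate terminal for each.

The *stochastic Steiner tree* problem asks for edge sets $E_0,\dots,E_m$, with $E_0\cup E_k$ connecting $S_k$ to $r$ for every $k$, that minimize
$$c(E_0)+\sum_k p_k\sigma_k\,c(E_k).$$

A *route* for a terminal $t$ is a pair $(P,Q)$, where $P$ is a path from $t$ to some vertex and $Q$ is a path from that vertex to $r$. Either path may be trivial. A solution is *monotone* if each $t\in S_k$ has a route $(P_t,Q_t)$ with $P_t\subseteq E_k$ and $Q_t\subseteq E_0$.

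In *stochastic network design* we are also given nonnegative multipliers $\sigma_0,\delta_0,\dots,\delta_m$. As in the integer program of [8, §4], we seek a monotone solution and its routes, minimizing
$$\sigma_0c(E_0)+\sum_k p_k\Big[\sigma_kc(E_k)+\sum_{t\in S_k}\big(\delta_k c(P_t)+\delta_0c(Q_t)\big)\Big].$$

We assume that $G$ is complete and that $c$ satisfies the triangle inequality. This loses nothing, since fractional solutions carry over to the metric completion at no greater cost. To return to $G$, replace edges by shortest paths, and then replace the first-stage subgraph by its shortest-path tree from $r$. No building cost or route length increases.

We write $c(v,A)$ for the distance from $v$ to a set $A$, and $\partial M$ for the set of edges with exactly one end in $M$. For a vector $x$ on the edges, $x(F)=\sum_{e\in F}x_e$ and $c\cdot x=\sum_e c(e)x_e$.

### 2.2. Overview of results and algorithms

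Our main result is Theorem 3.1. Any feasible solution $(x^0,\dots,x^m)$ of the monotone relaxation of [8] can be rounded, deterministically and in polynomial time, to a monotone solution with
$$c(E_k)\le 10\,c\cdot x^k\qquad\text{for all }k=0,\dots,m.$$
Its proof occupies §3.2 and uses only flow decomposition and Kruskal's algorithm. The table lists the resulting guarantees.

| Guarantee | In [8] | Here |
|---|---|---|
| Local rounding, and budgets for monotone Steiner tree | 20 | 10 |
| Stochastic Steiner tree | 40 | 20 |
| Monotone network design, with or without budgets | 72.435 | 40 |
| Monotone network design with all $\delta_k=\delta_0$ | 30.952 | 20 |

The idea is as follows. The cost of a minimum spanning tree is the integral over time of the number of Kruskal moats. If every moat is crossed by a constant amount of the fractional solution, then the tree is cheap. A moat may fail this test because the recourse paths of its terminals end inside it. In that case the moat *contains* fractional cost proportional to its distance from the first-stage tree. We charge each moat both to the edges that cross it and to the edges inside it. Over all time, an edge pays twice its cost in the first role and four times its cost in the second.

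### 2.3. Related work

The relaxation and Lemma 3.1 are from [8]. So are the critical radii and the greedy representatives, up to small changes; the latter go back to Ravi and Salman [13]. Parts (i) and (ii) of Lemma 3.2 are the classical reason that a minimum spanning tree costs at most twice the cut relaxation [1, 3, 4]. Our first-stage bound resembles the analyses of greedy nets for robust Steiner tree [5, 10].

The observation that a moat trapping recourse paths can pay for its own connection underlies Lemma 3.6 of [8]. Our contribution is to spread this payment over time, through Lemma 3.2(iii). This removes the stopping rules, the internal trees, the connecting paths, and their analysis [8, §§3.2.4–3.2.6].

If only the expected Steiner tree cost matters, the boosted sampling method of Gupta, Pál, Ravi, and Sinha [6, 7] has a short analysis and better constants. It does not give per-scenario bounds, as [8] points out. Our simplification concerns the local theorem, on which the risk bounds rest.

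Later work uses local rounding as a black box for demand-robust [2], expected-maximum [9], and distributionally robust [12] objectives. We know of no proof other than that of Gupta, Ravi, and Sinha. Linhares and Swamy [12] quote it with the constant 10, whereas the constant proved in [8] is 20.

## 3. Stochastic Steiner tree

### 3.1. Tree solutions

Each terminal $t\in S_k$ has a first-stage flow $f_t$ and a recourse flow $g_t$, defined on the two orientations of every edge. Let $\operatorname{div}$ denote net outflow. The *monotone relaxation* minimizes $c\cdot x^0+\sum_kp_k\sigma_k\,c\cdot x^k$ over $x\ge0$, subject to the following constraints for all $k$ and $t\in S_k$:
$$
\begin{aligned}
&\operatorname{div}(f_t+g_t)(t)\ge1,\\
&\operatorname{div}(f_t+g_t)(v)=0,\quad \operatorname{div}f_t(v)\ge0 &&\text{for } v\notin\{t,r\},\\
&0\le f_t(a)\le x^0_e,\quad 0\le g_t(a)\le x^k_e &&\text{for each orientation $a$ of each edge $e$.}
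\end{aligned}\tag{1}
$$
This is program (8)–(13) of [8], with the outflow at $t$ measured net, as intended there. Every monotone solution satisfies (1).

The next lemma compares (1) with solutions that need not be monotone. It is needed only for Corollary 3.1.

**Lemma 3.1** ([8]). *The value of the monotone relaxation is at most twice the optimum of the stochastic Steiner tree problem.*

*Proof.* Put $w_k=p_k\sigma_k$, and take an optimal solution with $|E_0|$ smallest. Let $x^k=\mathbf 1_{E_k}$ for $k\geq1$, and $x^0=\mathbf 1_{E_0}+\sum_k w_k\mathbf 1_{E_k}$. This costs at most twice the optimum.

For $e\in E_0$, let $K_e$ be the set of scenarios that become infeasible when $e$ is removed from $E_0$. Then $\sum_{k\in K_e}w_k>1$, since otherwise we could postpone buying $e$ to these scenarios at no extra cost. For $k\in K_e$, both ends of $e$ are connected to $r$ in $E_0\cup E_k$. So a cut separating an end of $e$ from $r$ contains either an edge of $E_0$, or an edge of $E_k$ for every $k\in K_e$. In both cases its $x^0$-capacity is at least 1. Hence either end of $e$ can send a unit flow to $r$ within $x^0$.

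For $t\in S_k$, follow a path from $t$ to $r$ in $E_0\cup E_k$ until it first meets $r$ or an end of an edge of $E_0$. This segment lies in $E_k$, and we take it as $g_t$. Take $f_t$ to be the unit flow from its last vertex, or zero if that vertex is $r$. Then (1) holds. ∎

### 3.2. LP rounding algorithm

Fix any feasible solution of (1) and a parameter $q\in(0,1)$.

#### 3.2.1. Path decomposition

We describe a weighted family of paths as a probability distribution. The algorithm itself makes no random choices.

**Proposition 3.1.** *For each $t\in S_k$ we can compute in polynomial time a distribution over routes $(P_t,Q_t)$ such that, for every edge $e$,*
$$\Pr[e\in P_t]\le x^k_e,\qquad \Pr[e\in Q_t]\le x^0_e .$$
*Moreover, $\mathbf E\,c(P_t)\le c\cdot g_t$ and $\mathbf E\,c(Q_t)\le c\cdot f_t$.*

*Proof.* Cancel opposite flows on each edge, within $f_t$ and within $g_t$. Place $g_t$ and $f_t$ on two copies of $G$, glued at $t$ and at $r$. For each other vertex $v$, send $\operatorname{div}f_t(v)$ units from the first copy of $v$ to the second. The result is a $t$–$r$ flow of value at least 1. Decompose it into simple paths and cycles, discard the cycles, and scale the total weight down to 1. Each path changes copies at most once, from the first to the second, and so gives a route. ∎

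#### 3.2.2. Radii and representatives

The *critical radius* $\gamma(t)$ is the least number $\gamma$ with $\Pr[c(P_t)\le\gamma]\ge q$. Thus
$$\Pr[c(P_t)\le\gamma(t)]\ge q,\qquad \Pr[c(P_t)\ge\gamma(t)]\ge1-q. \tag{2}$$

For $X,A\subseteq V$ with $A\neq\varnothing$, let $\operatorname{mst}(X,A)$ be the cost of a minimum spanning tree on $X\cup A$ with $A$ contracted to one vertex. In $G$, this tree is a forest connecting every vertex of $X$ to $A$.

**Algorithm.**

1. Start with $R=\{r\}$. Scan the terminals of all scenarios in nondecreasing order of $\gamma$, adding $t$ to $R$ whenever $c(t,R)>4\gamma(t)$.
2. In the first stage, buy a minimum spanning tree $T^0$ on $R$.
3. In scenario $k$, buy a forest $T^k$ attaining $\operatorname{mst}(S_k,R)$.

The final set $R$ satisfies
$$c(t,R)\le4\gamma(t)\quad\text{for every terminal }t, \tag{3}$$
$$c(s,t)>4\gamma(t)\quad\text{for all distinct } s,t\in R \text{ with } t\ne r. \tag{4}$$
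Indeed, (3) is the selection rule, and so is (4) when $s$ entered $R$ before $t$. If $s$ entered later, then $c(s,t)>4\gamma(s)\ge4\gamma(t)$.

#### 3.2.3. Moats

The following sets are used only in the analysis. Fix $X$ and $A$ as above. At time $\tau\ge0$, join two vertices of $X\cup A$ if their distance is at most $\tau$. A component that contains no vertex of $A$ is a *cluster*. Its *moat* $M$ consists of all vertices of $G$ within distance $\tau/2$ of it. The *center* $t_M$ is a vertex of the cluster *farthest* from $A$, with ties broken in a fixed order.

Let $\mathcal M_\tau$ be the set of moats at time $\tau$. Every cluster is at distance more than $\tau$ from $A$. Hence moats avoid $A$, and $c(t_M,A)>0$. For a vector $x\ge0$, let
$$\operatorname{vol}_x(M)=\sum_{e\subseteq M}c(e)x_e$$
be the fractional cost of the edges with both ends in $M$.

**Lemma 3.2.** *For every $x\ge0$:*

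(i) $\displaystyle\int_0^\infty|\mathcal M_\tau|\,d\tau=\operatorname{mst}(X,A)$;

(ii) $\displaystyle\int_0^\infty\sum_{M\in\mathcal M_\tau}x(\partial M)\,d\tau\le2\,c\cdot x$;

(iii) $\displaystyle\int_0^\infty\sum_{M\in\mathcal M_\tau}\frac{\operatorname{vol}_x(M)}{c(t_M,A)}\,d\tau\le c\cdot x$.

*Proof.* For a vertex $u$, let $s(u)$ be a nearest vertex of $X\cup A$, and put $h(u)=c(u,s(u))$. If $u$ is within $\tau/2$ of a cluster $C$, then $s(u)$ is within $\tau$ of $C$ and so belongs to $C$. Hence $u$ lies in the moat of $C$ exactly when $s(u)\in C$ and $h(u)\le\tau/2$. In particular, the moats at time $\tau$ are disjoint.

(i) The number of edges of cost more than $\tau$ chosen by Kruskal's algorithm equals the number of clusters at time $\tau$. Integrate over $\tau$.

(ii) Let $e=uv$, and note that $|h(u)-h(v)|\le c(e)$. Suppose that at time $\tau$ the moat of $C$ contains $u$ but not $v$. Then
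$$2h(u)\le\tau<h(u)+c(e)+h(v).$$
The upper bound follows from $\tau<c(s(u),s(v))$ if $s(v)\notin C$, and from $\tau<2h(v)$ if $s(v)\in C$. So $\tau$ lies in an interval of length $c(e)+h(v)-h(u)$. Exchanging $u$ and $v$ gives an interval of length $c(e)+h(u)-h(v)$. Thus $e$ contributes at most $2c(e)x_e$.

(iii) Let $e=uv$ and $D=c(s(u),A)$. If $e\subseteq M$ at time $\tau$, then $s(u)$ is in the cluster of $M$, and therefore
$$\tau<D\le c(t_M,A).$$
So $e$ contributes at rate at most $c(e)x_e/D$, and only at times $\tau<D$. Its total contribution is at most $c(e)x_e$. ∎

#### 3.2.4. The first-stage tree

**Lemma 3.3.** $c(T^0)\le\dfrac4q\,c\cdot x^0$.

*Proof.* Take $X=R$ and $A=\{r\}$. Consider a moat $M\in\mathcal M_\tau$ whose center $t$ has $\gamma(t)\le\tau/2$. By (2), with probability at least $q$ the path $P_t$ ends in $M$, and then $Q_t$ must cross $\partial M$ to reach $r$. Hence $x^0(\partial M)\ge q$. Counting the other moats by their centers gives
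$$|\mathcal M_\tau|\le\frac1q\sum_{M\in\mathcal M_\tau}x^0(\partial M)+\big|\{t\in R\setminus\{r\}:\tau<2\gamma(t)\}\big|.$$
Integrating, by Lemma 3.2(i) and (ii),
$$c(T^0)\le\frac2q\,c\cdot x^0+2\sum_{t\in R\setminus\{r\}}\gamma(t).$$
Root $T^0$ at $r$. By (4), the edge from $t$ to its parent costs more than $4\gamma(t)$. The last term is therefore at most $c(T^0)/2$, and the lemma follows. ∎

#### 3.2.5. The recourse trees

**Lemma 3.4.** *Let $X\subseteq S_k$, and let $A$ be a nonempty set with $c(t,A)\le4\gamma(t)$ for all $t\in X$. Then*
$$\operatorname{mst}(X,A)\le\frac6{1-q}\,c\cdot x^k .$$

*Proof.* Consider a moat $M$ with center $t$. By (2), with probability at least $1-q$ we have $c(P_t)\ge\gamma(t)\ge c(t,A)/4$. Such a path either crosses $\partial M$ or lies entirely in $M$. In both cases,
$$1\le|P_t\cap\partial M|+\frac4{c(t,A)}\sum_{e\in P_t,\ e\subseteq M}c(e).$$
The right side is always nonnegative, so taking expectations gives
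$$1-q\le x^k(\partial M)+4\,\frac{\operatorname{vol}_{x^k}(M)}{c(t_M,A)}.$$
Sum over $M\in\mathcal M_\tau$ and integrate. Lemma 3.2 yields $(1-q)\operatorname{mst}(X,A)\le2\,c\cdot x^k+4\,c\cdot x^k$. ∎

#### 3.2.6. The final solution

**Theorem 3.1.** *Given a feasible solution of (1) and a rational $q\in(0,1)$, the algorithm finds in deterministic polynomial time a monotone solution, whose first stage is a tree containing $r$, such that*
$$c(T^0)\le\frac4q\,c\cdot x^0,\qquad c(T^k)\le\frac6{1-q}\,c\cdot x^k\quad(k=1,\dots,m).$$
*Both factors equal 10 when $q=2/5$. They are 8 and 12 when $q=1/2$.*

*Proof.* Each $t\in S_k$ follows $T^k$ to $R$ and then $T^0$ to $r$. The first bound is Lemma 3.3. The second is Lemma 3.4 with $X=S_k$ and $A=R$, which applies by (3). ∎

Rounding an optimal solution of the relaxation and using Lemma 3.1, we obtain the following.

**Corollary 3.1.** *The stochastic Steiner tree problem of §2.1 has a deterministic polynomial-time 20-approximation algorithm.*

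## 4. Stochastic network design

### 4.1. Preliminaries

The relaxation has the constraints (1) and the objective
$$\sigma_0\,c\cdot x^0+\sum_kp_k\Big[\sigma_k\,c\cdot x^k+\sum_{t\in S_k}\big(\delta_k\,c\cdot g_t+\delta_0\,c\cdot f_t\big)\Big]. \tag{5}$$
As in [8], we control route lengths with a theorem of Khuller, Raghavachari, and Young.

**Theorem 4.1** ([11]). *Given a connected rooted graph with nonnegative costs and $\beta>1$, one can find in polynomial time a spanning tree with two properties. It costs at most $1+2/(\beta-1)$ times a minimum spanning tree, and it stretches each distance to the root by a factor of at most $\beta$.*

Apply this to the complete graph on $X\cup A$, with $A$ contracted to the root. We get a forest $L_\beta(X,A)$ of cost at most $(1+2/(\beta-1))\operatorname{mst}(X,A)$. In it, each $t\in X$ reaches $A$ by a path of length at most $\beta c(t,A)$.

### 4.2. Algorithm and analysis

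Compute $\gamma$ and $R$ with $q=1/2$. Call a terminal $t$ *near* if $c(t,r)\le4\gamma(t)$, and *far* otherwise. Let $N_k$ and $F_k$ be the near and far terminals of $S_k$. We buy
$$L^0=L_3(R,\{r\}),\qquad L^k=L_4(N_k,\{r\})\cup L_4(F_k,R).$$
A near terminal follows the first of the two recourse forests all the way to $r$. A far terminal follows the second to $R$, and then follows $L^0$ to $r$. Denote the resulting route by $(\hat P_t,\hat Q_t)$.

**Theorem 4.2.** *For any feasible solution of (1), all $k\geq 1$, and all $t\in S_k$,*
$$c(L^0)\le16\,c\cdot x^0,\qquad c(L^k)\le40\,c\cdot x^k,$$
$$c(\hat P_t)\le32\,c\cdot g_t,\qquad c(\hat Q_t)\le40\,c\cdot f_t .$$
*Hence stochastic network design with monotone routes has a polynomial-time 40-approximation algorithm, whose first stage is a tree containing $r$.*

*Proof.* Lemma 3.3 gives $c(L^0)\le2\cdot8\,c\cdot x^0$. Lemma 3.4 applies to both $(N_k,\{r\})$ and $(F_k,R)$. So each of the two forests in $L^k$ costs at most $\frac53\cdot12\,c\cdot x^k=20\,c\cdot x^k$.

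Every terminal $t$ is within $4\gamma(t)$ of the set to which its forest connects it. Hence $c(\hat P_t)\le16\gamma(t)$. By (2), $c\cdot g_t\ge\mathbf E\,c(P_t)\ge\gamma(t)/2$, which proves the third bound.

If $t$ is near, then $\hat Q_t$ is trivial. Let $t$ be far, and put $D=c(t,r)>4\gamma(t)$. Since $r\in R$, we have $c(\hat P_t)\le4D$. So $\hat P_t$ ends within $5D$ of $r$, and $c(\hat Q_t)\le15D$. On the other hand, with probability at least $1/2$ we have $c(P_t)\le\gamma(t)$, and then $c(Q_t)\ge D-\gamma(t)\ge3D/4$. Thus $c\cdot f_t\ge3D/8$, which proves the fourth bound.

The approximation ratio follows by rounding a minimizer of (5) and comparing term by term. ∎

When $\delta_k=\delta_0$ for all $k$, take $L^k=L_4(S_k,R)$ instead. The building factors become 16 and 20. Each route has total length at most $4c(t,r)+15c(t,r)$, while $c\cdot g_t+c\cdot f_t\ge c(t,r)$. This gives a 20-approximation in that case.

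## 5. Risk-bounded network design

Following [8, §5], suppose that budgets are imposed on the first stage and on any subset of the scenarios. A scenario's budget covers its recourse edges and, in network design, all of its routing costs. As there, the budgeted problems range over monotone solutions.

**Theorem 5.1.** *For each of the two budgeted problems, a polynomial-time algorithm either certifies that no monotone solution meets the budgets, or returns a monotone solution with the following guarantees.*

(i) *For Steiner tree, each stage or scenario with a budget costs at most 10 times that budget.*

(ii) *For network design, the corresponding factor is 16 for the first stage and 40 for each scenario.*

*Moreover, the expected cost is at most 10 (respectively, 40) times that of any monotone solution meeting the budgets.*

*Proof.* Each budget is a linear inequality with nonnegative coefficients in the quantities $c\cdot x^k$, $c\cdot g_t$, and $c\cdot f_t$. Add these inequalities to the relaxation. If it becomes infeasible, then no monotone solution meets the budgets. Otherwise, round an optimal solution by Theorem 3.1 with $q=2/5$, or by Theorem 4.2. These theorems bound each of the quantities separately. ∎

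Part (ii) also subsumes the trade-off in [8, Corollary 5.1], whose first-stage factor exceeds 20 and whose second-stage factor exceeds 40.

## 6. Future work

We do not know the best constant for local rounding of (1). Our argument also does not address two questions raised in [8]: whether local rounding extends to many stages, and whether requiring a first-stage tree in network design costs only a constant factor.
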